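# How explosive can a stationary vector mode autoregression be?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The asymptotic theory of vector mode autoregressions takes stationarity as given. We ask which coefficients are compatible with it in a system with $G$ equations, an intercept, $p$ lags, and possibly heteroskedastic errors. If only the global mode is restricted, all coefficients are. If the conditional density is continuous and non-increasing along rays from its mode, the answer involves numbers $\kappa_1\ge\dots\ge\kappa_G\ge1$ computed from the explosive roots and their directions. A stationary solution with finite variance then exists if and only if $\kappa_1<G+1$. One that also has conditionally independent structural shocks, for some constant structural matrix, exists if and only if $\kappa_1^2+\dots+\kappa_G^2<4G$. Without moment conditions, strict stationarity requires $\kappa_1<\rho_G$ for an explicit and best possible constant ($\rho_1=3.59\ldots$, $\rho_2=6.25\ldots$). For $p=1$ this last condition is also sufficient.

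*JEL classification code:* C14, C32, C62.

*Key words:* Explosive roots, Multivariate conditional mode, Strict stationarity, Structural vector autoregression, Unimodality.

## 1. INTRODUCTION

The roots of a vector autoregression are among the first things inspected after estimation. When the model describes a conditional mean and the error variance is non-singular, a stationary solution with finite variance requires every root to lie inside the unit circle.

Kemp, Parente, and Santos Silva (2015), hereafter KPS, introduced autoregressions that describe the conditional mode of a random vector. They assume that the data are strictly stationary, but do not ask what this implies for the coefficients. The usual argument is unavailable because modes obey no law of iterated expectations. The most likely outcome can lie further from the centre than the current value while most of the probability lies closer to it.

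Explosive coefficients are known to be compatible with stationarity in particular models. Examples include autoregressions with ARCH errors (Borkovec and Klüppelberg, 2001) and non-causal autoregressions (Gouriéroux and Zakoïan, 2017). The mode autoregression is semi-parametric, so the relevant question is which coefficients are possible under *some* admissible error distribution. We are not aware of earlier work on this question.

We first show that the assumptions of KPS exclude no coefficients. We then require the conditional density to be unimodal, and determine exactly which coefficients admit a stationary solution with finite variance, for every dimension and lag order. We do the same for the structural systems with conditionally independent shocks considered by KPS, leaving the structural matrix free. Finally, we obtain sharp bounds that need no moments and do not depend on the lag order. For first-order systems without the independence restriction, we find the exact region for every moment order.

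Our starting point is that, by the representation of Khintchine (1938) and Olshen and Savage (1970), a unimodal mode autoregression is a linear control system whose input is multiplied by a random gain. The closest results therefore come from control theory.

For mean-square stabilization with a common gain, explicit thresholds for a single input or an invertible input matrix are classical (Katayama, 1976; Sinopoli et al., 2004; Elia, 2005). For fixed parallel channels, Vargas, Chen, and Silva (2012) give a criterion in terms of a constrained Riccati equation. Chen, Wang, and Qiu (2014) allow the channels to be mixed freely, as a structural matrix does, but work in continuous time. For identical channels their condition involves only the sum of the unstable roots. Our discrete-time condition is non-linear in the roots and also depends on their directions.

Outside the mean-square setting, Ranade and Sahai (2017) find the thresholds for a scalar state, and Arya, Chiu, and Ranade (2021) study a special class of vector systems. Our moment-free bounds allow any number of states and inputs, and arbitrary non-linear dependence on the past.

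Section 2 states the main results and Section 3 treats structural systems. Section 4 gives numerical examples and Section 5 concludes. Proofs are collected in an appendix.

## 2. MAIN RESULTS

### 2.1. Model and effective roots

Consider the system

$$Y_t=c+A_1Y_{t-1}+\dots+A_pY_{t-p}+U_t,\qquad t\in\mathbb Z,\tag{1}$$

where $Y_t$ is $G\times1$, and let $\mathcal F_t$ be generated by $\{Y_s\}_{s\le t}$. With $X_t=(Y_t',\dots,Y_{t-p+1}')'$, the companion matrix $F$, and $L=(I_G,0,\dots,0)'$, the system becomes

$$X_t=Lc+FX_{t-1}+LU_t.$$

The *roots* are the eigenvalues of $F$. A root is *explosive* if its modulus exceeds one.

Call a real subspace $\mathcal V$ *invariant* if $F'\mathcal V\subseteq\mathcal V$, and put

$$d(\mathcal V)=\ln\left|\det(F'|_{\mathcal V})\right|,\qquad k(\mathcal V)=\dim L'\mathcal V,$$

with $d(\{0\})=0$. Thus $d$ is the rate at which a subsystem expands volume, and $k$ is the number of linearly independent combinations of the errors that enter it. The companion structure implies that $k(\mathcal V)\ge1$ for $\mathcal V\ne\{0\}$.

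Let $H$ be the smallest concave non-decreasing function on $[0,G]$ such that $H(k(\mathcal V))\ge d(\mathcal V)$ for every invariant $\mathcal V$. This is a polygon of the type introduced by Harder and Narasimhan (1975), and $H(0)=0$. We define the *effective roots* by

$$\kappa_g=\exp\{H(g)-H(g-1)\},\qquad g=1,\dots,G.$$

They satisfy $\kappa_1\ge\dots\ge\kappa_G\ge1$, their product is the product of the moduli of all explosive roots, and

$$\ln\kappa_1=\max\Big\{0,\ \max_{k(\mathcal V)\ge1}d(\mathcal V)/k(\mathcal V)\Big\}.\tag{2}$$

In particular, no root has modulus above $\kappa_1$.

For $p=1$, we have $\kappa_g=\max\{|\lambda_g|,1\}$, where the roots $\lambda_g$ are ordered by decreasing modulus. For $G=1$, $\kappa_1$ is the product of the moduli of the explosive roots. Whenever the explosive roots are simple, choose $v_i\neq0$ with

$$v_i'(\lambda_i^pI_G-\lambda_i^{p-1}A_1-\dots-A_p)=0.\tag{3}$$

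Then $H$ is determined by the points $\big(\operatorname{rank}\{v_i\}_{i\in I},\ \sum_{i\in I}\ln|\lambda_i|\big)$, where $I$ ranges over sets of explosive roots closed under conjugation.

The effective roots have a forecasting interpretation. For a stationary process with finite variance, let

$$\Omega=\mathrm E(U_tU_t'),\qquad D=\mathrm E[\operatorname{Var}(U_t|\mathcal F_{t-1})]$$

be the mean squared error matrices of the modal and mean forecasts. Let $s_1\ge\dots\ge s_G\ge1$ be the eigenvalues of $D^{-1}\Omega$. Lemma 2 shows that, under Assumptions A1 and A2 below,

$$s_1\cdots s_j\ \ge\ \kappa_1^2\cdots\kappa_j^2,\qquad j=1,\dots,G.\tag{4}$$

Explosive roots therefore force the mode away from the mean, while unimodality limits the distance between the two.

### 2.2. Stationarity results

We use the following assumptions.

1. *(Stationarity)* $\{Y_t\}$ is strictly stationary.
2. *(Conditional Mode)* Given $\mathcal F_{t-1}$, $U_t$ has a continuous density $f_t$ with a unique global maximum at zero.
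3. *(Unimodality)* For every $u\in\mathbb R^G$, the function $r\mapsto f_t(ru)$ is non-increasing on $[0,\infty)$.

A *solution* is a process satisfying (1), A1 and A2. It is *unimodal* if A3 also holds, as it does when $f_t$ is log-concave or quasi-concave.

A solution is *regular* if it is ergodic and $U_t=\Sigma(X_{t-1})\varepsilon_t$, where $\Sigma(\cdot)^{-1}$ is bounded and the $\varepsilon_t$ are i.i.d. and independent of the past. The density of $\varepsilon_t$ must be positive and bounded, with three bounded derivatives and a negative definite Hessian at zero. A regular solution with a finite moment of order above $G+4$ satisfies all the conditions that KPS place on the data, namely their Assumptions 1, 2, 5, 8 and 10.

The first theorem shows that those conditions do not restrict the coefficients.

**Theorem 1 (No Shape Restriction)** *For all $c,A_1,\dots,A_p$ and all $q>0$, there is a regular solution with $\mathrm E\|Y_t\|^q<\infty$.*

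Unimodality changes this conclusion.

**Theorem 2 (Finite Variance)** *A unimodal solution with finite variance exists if and only if*

$$\kappa_1<G+1.$$

*It can then be chosen regular, with log-concave conditional densities.*

One reason to model the mode is that it requires no moments, so we now drop the variance condition. Let $B$ have density $Gb^{G-1}$ on $[0,1]$. Write $\|Z\|_q=(\mathrm E|Z|^q)^{1/q}$ for $q>0$ and $\|Z\|_0=\exp(\mathrm E\ln|Z|)$, and define

$$\rho_G(q)=\Big(\inf_{z\in\mathbb R}\|1-zB\|_q\Big)^{-1}>1,\qquad\rho_G=\rho_G(0).$$

In the terminology of Ranade and Sahai (2017), $\ln\rho_G(q)$ is the control capacity of the gain $B$. We have $\rho_G(2)=G+1$. Appendix A2 shows that $G+1<\rho_G<3(G+1)$, and that $\rho_G$ is the unique positive root of

$$\ln\rho=\sum_{j=1}^G\frac1j\Big(1+\frac1\rho\Big)^j.\tag{5}$$

**Theorem 3 (No Moment Conditions)** *Under Assumptions A1–A3,*

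$$\kappa_1<\rho_G.$$

*For every $G$ and $p$, the constant is best possible.*

Applying a scalar result to one eigenvector at a time would bound only the individual roots. Theorem 3 bounds their products. For example, in a univariate unimodal autoregression of any order, the product of the moduli of all explosive roots is below $3.5912$.

For an important class of systems, the region can be found for every moment order. Let $\mathcal V_u$ be the invariant subspace belonging to all roots of modulus at least one.

**Theorem 4 (All Moment Orders)** *Suppose that $k(\mathcal V_u)=\dim\mathcal V_u$, which always holds when $p=1$. For $q\geq0$, a unimodal solution with $\mathrm E\|Y_t\|^q<\infty$ exists if and only if every root has modulus below $\rho_G(q)$. It can then be chosen regular, with log-concave conditional densities.*

The case $q=0$ imposes no moment condition. Taking $q>G+4$ shows that the conditions of KPS can hold, with log-concave errors, at unit roots and on an open set of explosive coefficients.

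## 3. SYSTEMS WITH INDEPENDENT STRUCTURAL SHOCKS

Suppose now that (1) is the reduced form of a structural system with shocks $V_t=\Gamma'U_t$. KPS suggest the following condition as a source of identification.

4. *(Conditional Independence)* For some non-random, non-singular matrix $\Gamma$, the elements of $V_t=\Gamma'U_t$ are independent given $\mathcal F_{t-1}$.

In a mean autoregression with finite variance, this condition excludes no reduced-form coefficients, since every stable system can be driven by Gaussian errors. In a mode autoregression it does exclude some.

**Theorem 5 (Independent Shocks, Finite Variance)** *A solution with finite variance satisfying A3 and A4 exists if and only if*

$$\kappa_1^2+\dots+\kappa_G^2<4G.\tag{6}$$

*It can then be chosen regular, with log-concave conditional densities.*

Condition (6) can be read as a budget constraint. Each shock contributes three units, the upper bound on the squared distance between mean and mode measured in standard deviations (Johnson and Rogers, 1951). Each effective root costs $\kappa_g^2-1$ units. The theorem shows that $\Gamma$ can allocate the budget without loss, whatever the lag structure. It concerns the existence of a suitable $\Gamma$; if $\Gamma$ is further restricted, we claim only necessity.

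A restriction also survives without moments.

**Theorem 6 (Independent Shocks, No Moment Conditions)** *Under Assumptions A1–A4, the product of the moduli of all explosive roots is below $\rho_1^G$. For every $G$ and $p$, the constant is best possible.*

Without A4, the corresponding sharp bound is $\rho_G^G$, by Theorems 3 and 4.

## 4. NUMERICAL ILLUSTRATION

Table 1 reports the supremum of the modulus of the largest root over unimodal solutions. The entries follow from Theorems 2–5 and equation (5), and hold for every lag order.

**Table 1: Least upper bounds for the largest root**

| $G$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| No moment conditions: $\rho_G$ | 3.59 | 6.25 | 8.92 | 11.60 | 14.28 |
| Finite variance: $G+1$ | 2 | 3 | 4 | 5 | 6 |
| Finite variance and A4: $\sqrt{3G+1}$ | 2 | 2.65 | 3.16 | 3.61 | 4 |

The roots cannot be assessed one at a time. For $G=1$, a single root of $1.9$ or $1.95$ admits a unimodal solution with finite variance. A second-order model with both roots has no unimodal solution at all, because $1.9\times1.95>\rho_1$.

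Their directions also matter. Take $G=2$ and $p=3$, with simple roots $1.5$, $1.6$ and $1.65$ and all other roots inside the unit circle. Let $v_1,v_2,v_3$ be the corresponding vectors in (3). Table 2 shows three different outcomes for these same roots.

**Table 2: Existence of a unimodal solution with finite variance**

| Directions | $\kappa_1$ | $\kappa_2$ | Without A4 | With A4 |
|---|---|---|---|---|
| No two proportional | 1.99 | 1.99 | Yes | Yes |
| Only $v_1,v_2$ proportional | 2.40 | 1.65 | Yes | No |
| All proportional | 3.96 | 1 | No | No |

## 5. CONCLUDING REMARKS

The unit circle is not the stationarity boundary of a mode autoregression. An explosive root is not by itself evidence against stationarity, and paths obtained by iterating the modal equation can diverge even when the process is ergodic. Sufficiently explosive coefficients do carry information: in a stationary system they imply infinite variance, dependent structural shocks, or a failure of unimodality.

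Two cases are not settled here. When the rank condition of Theorem 4 fails and $G+1\le\kappa_1<\rho_G$, any unimodal solution has infinite variance, but we do not determine whether one exists. Under A4 without moment conditions, we give a sharp bound rather than the exact region.

## APPENDIX

### A1. Proofs

Inequalities between symmetric matrices refer to the positive semi-definite order. The variables $B_1,\dots,B_G$ are independent and uniform on $[0,1]$. We use the random matrices

$$\Delta^{a}=I_G,\qquad\Delta^{b}=BI_G,\qquad\Delta^{c}=\Gamma'^{-1}\operatorname{diag}(B_1,\dots,B_G)\Gamma'.$$

Under A2, $X_t$ has a density. Since $|1-zB|\ge|1-B\operatorname{Re}z|$, the definition of $\rho_G(q)$ gives

$$\|\alpha+\beta B\|_q\ge|\alpha|/\rho_G(q),\qquad\alpha,\beta\in\mathbb C,\quad q\ge0.\tag{7}$$

Two standard facts are referred to by letter.

- **(M)** If two positive non-increasing sequences satisfy $a_1\cdots a_j\le b_1\cdots b_j$ for all $j\le G$, then $\sum a_g\le\sum b_g$ (Bhatia, 1997, Ch. II).
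- **(P)** If a linear map $\mathcal T$ on symmetric matrices preserves positive semi-definiteness and $\mathcal T(S)<S$ for some $S>0$, then the powers of $\mathcal T$ and of its adjoint $\mathcal T^*$ decay geometrically.

**Proof of Theorem 1** With $K=-(A_1,\dots,A_p)$, the matrix $F+LK$ is nilpotent, so it is a strict contraction in some norm $|\cdot|$. Apply Lemma 4 below with $\Delta^a$ and $\psi(x)=|x|^q$. □

**Proof of Theorems 2 and 5** *Necessity.* Lemma 1 gives $s_1<(G+1)^2$ and, under A4, $\sum s_g<4G$. Lemma 2 gives $\kappa_1^2\le s_1$ and, by (M), $\sum\kappa_g^2\le\sum s_g$.

*Sufficiency.* Take $K,D,Q$ from Lemma 3 with $\epsilon$ small.

If $\kappa_1<G+1$, then $Q<G(G+2)D$. Put $\bar\Delta=(G+1)\Delta^b/G$, and note that $(G+1)B/G$ has mean one and variance $1/\{G(G+2)\}$.

If (6) holds, then (M) gives $\operatorname{tr}(D^{-1}Q)<3G$. By the Schur–Horn theorem, there is an orthogonal $O$ such that $O'D^{-1/2}QD^{-1/2}O$ has constant diagonal. Put $\Gamma=D^{-1/2}O$ and $\bar\Delta=2\Delta^c$, and note that $2B_g$ has mean one and variance $1/3$.

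In both cases $\mathrm E\bar\Delta=I$. Define $\mathcal N(Z)=\mathrm E[(\bar\Delta-I)Z(\bar\Delta-I)']$. In the two cases, respectively,

$$\mathcal N(Q)=\frac{Q}{G(G+2)}<D,\qquad\mathcal N(Q)=\frac{\operatorname{tr}(D^{-1}Q)}{3G}\,D<D.$$

Let $S_\eta>0$ solve $S_\eta=(F+LK)S_\eta(F+LK)'+LDL'+\eta I$. By continuity, $\mathcal N(KS_\eta K')\le D$ for small $\eta>0$. Hence the map

$$\mathcal T(Z)=\mathrm E[(F+L\bar\Delta K)Z(F+L\bar\Delta K)']=(F+LK)Z(F+LK)'+L\mathcal N(KZK')L'$$

satisfies $\mathcal T(S_\eta)\le S_\eta-\eta I$. By (P), the sum $P=\sum_{j\ge0}\mathcal T^{*j}(I)$ is finite. The function $\psi(x)=x'Px$ then satisfies

$$\mathrm E\,\psi((F+L\bar\Delta K)x)=\psi(x)-\|x\|^2\le\theta\psi(x)$$

for some $\theta<1$. Absorb the scalar factor of $\bar\Delta$ into $K$ and apply Lemma 4. □

**Proof of Theorems 3 and 6** Replacing an invariant subspace by its explosive part cannot lower $d$ or raise $k$. Hence, if $\kappa_1>1$, the maximum in (2) is attained on a subspace with only explosive roots, and Lemma 5 gives $\kappa_1<\rho_G$. For Theorem 6, apply Lemma 5 to the subspace belonging to all explosive roots. Both bounds are trivial if there are no such roots.

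For sharpness, take $A_1=aI_G$ and all other coefficients zero. The sufficiency part of Theorem 4 provides a unimodal solution when $|a|<\rho_G$. When $|a|<\rho_1$, stacking $G$ independent univariate solutions gives one that also satisfies A4. □

**Proof of Theorem 4** *Necessity.* The case $q=0$ follows from the bound in Theorem 3. Let $q>0$, and suppose that $v'F=\lambda v'$ with $v\neq0$ and $|\lambda|\ge\rho_G(q)$. The complex process $x_t=v'X_t-v'Lc/(1-\lambda)$ satisfies $x_t=\lambda x_{t-1}+v'LU_t$. By Lemma 1 and (7),

$$\mathrm E(|x_t|^q\,|\,\mathcal F_{t-1})\ge|x_{t-1}|^q.$$

A stationary integrable submartingale converges almost surely, so its identically distributed increments are zero. But $v'L\ne0$ and $U_t$ has a conditional density, so $\Pr(|x_t|=|x_{t-1}|)=0$. This is a contradiction.

*Sufficiency.* Let $\varrho<\rho_G(q)$ be the spectral radius of $F$, and choose $z$ with $\varrho\|1-zB\|_q<1$. If $q=0$, this inequality persists for small positive $q$, so we may assume $q>0$.

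Choose coordinates $x=(x_u,x_s)$ in which $F=\operatorname{diag}(F_u,F_s)$, where $F_u$ carries the roots of modulus at least one. The corresponding block $L_u$ of $L$ has full row rank by assumption. Let $L_u^+$ be a right inverse and put $Kx=-zL_u^+F_ux_u$. The first block of $(F+BLK)x$ is then $(1-zB)F_ux_u$.

Choose norms such that $\theta_u=|F_u|^q\,\mathrm E|1-zB|^q<1$ and $|F_s|<1$, and put $\psi(x)=|x_u|^q+\tau|x_s|^q$. For every $\eta>0$ there is a constant $C_\eta$ such that

$$\mathrm E\,\psi((F+BLK)x)\le(\theta_u+\tau C_\eta)|x_u|^q+\tau(1+\eta)|F_s|^q|x_s|^q.$$

Take $\eta$ small and then $\tau>0$ small, and apply Lemma 4 with $\Delta^b$. □

**Lemma 1** *Under A1–A3, the conditional law of $U_t$ is that of $\Delta^bW$, where $W$ is independent of $\Delta^b$ and its law is a time-invariant measurable function of the past. Under A4, the same holds with $\Delta^c$. If the variance is finite, then $\Omega<(G+1)^2D$ and, under A4, $\operatorname{tr}(D^{-1}\Omega)<4G$.*

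**Proof.** A random vector in $\mathbb R^G$ whose density is non-increasing along rays from zero has the law of $BW$, with $B$ and $W$ independent (Olshen and Savage, 1970). For smooth compactly supported $\varphi$, integrating the derivative of $b^G\varphi(bW)$ over $[0,1]$ gives

$$\mathrm E\varphi(W)=\mathrm E[\varphi(U)+G^{-1}U'\nabla\varphi(U)],\qquad U=BW.$$

Thus the law of $W$ is a measurable function of the law of $U$.

Under A4, the conditional density of $V_{tg}$ is proportional to the restriction of the continuous joint density of $V_t$ to the $g$-th axis. It is therefore continuous and unimodal about zero. Applying the univariate representation to each element gives the statement for $\Delta^c$.

Since $\mathrm EB=G/(G+1)$ and $\mathrm EB^2=G/(G+2)$, we have, conditionally on the past,

$$\operatorname{Var}(U)-\frac{\mathrm E(UU')}{(G+1)^2}=\frac{G^2}{(G+1)^2}\operatorname{Var}(W).$$

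The right-hand side is positive definite. Otherwise some $a'W$ with $a\ne0$ would be constant, so $a'U$ would not change sign, although $f_t$ is positive near zero. Taking expectations gives $\Omega<(G+1)^2D$.

Under A4, the univariate version gives $(\Gamma'\Omega\Gamma)_{gg}<4(\Gamma'D\Gamma)_{gg}$. As $\Gamma'D\Gamma$ is diagonal, the trace bound follows. □

**Lemma 2** *Every solution with finite variance satisfies (4).*

**Proof.** The argument is a covariance form of Bode's sensitivity inequality, applied to each subsystem. Let the rows of $R$ be a basis of an invariant subspace $\mathcal V\neq\{0\}$, so that $RF=F_{\mathcal V}R$ with $|\det F_{\mathcal V}|=e^{d(\mathcal V)}$. Factor $RL=J_1J$, where $J$ has $k=k(\mathcal V)$ linearly independent rows.

Put $x_t=RX_t$, $u_t=JU_t$ and $\Xi=\operatorname{Var}(x_t)>0$. The vector $(x_t,u_t)$ is an affine image of $(x_{t-1},u_t)$, with determinant $\det F_{\mathcal V}$. Therefore

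$$\begin{aligned}\det\Xi\,\det(J\Omega J')&\ge\det\operatorname{Var}(x_t,u_t)\\&=e^{2d(\mathcal V)}\det\operatorname{Var}(x_{t-1},u_t)\ \ge\ e^{2d(\mathcal V)}\det\Xi\,\det(JDJ').\end{aligned}$$

The first step uses Fischer's inequality and $\operatorname{Var}(u_t)\le J\Omega J'$. The last holds because the residual variance from regressing $u_t$ on $x_{t-1}$ is at least $JDJ'$.

By eigenvalue interlacing, $\det(J\Omega J')/\det(JDJ')\le s_1\cdots s_k$. The linear interpolation of $j\mapsto\frac12\sum_{g\le j}\ln s_g$ is thus concave, non-decreasing, and above all the points defining $H$. It therefore dominates $H$. □

The next lemma shows that linear feedback can approach all the bounds in (4) at once. We state it for any real pair $(F,L)$, where $L$ has $G$ columns, that is *stabilizable*: $d(\mathcal V)<0$ whenever $\mathcal V\ne\{0\}$ is invariant and $k(\mathcal V)=0$. The definitions of $H$ and $\kappa_g$, and formula (2), carry over to such pairs.

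**Lemma 3** *Let $(F,L)$ be stabilizable and $\epsilon>0$. There exist $K$ and $D>0$ such that $F+LK$ has spectral radius below one and the following holds. If*

$$S=(F+LK)S(F+LK)'+LDL',\qquad Q=KSK',$$

*then the eigenvalues $s_1\ge\dots\ge s_G$ of $D^{-1}(D+Q)$ satisfy*

$$\sum_{g\le j}\ln s_g\le2H(j)+\epsilon,\qquad j=1,\dots,G.$$

**Proof.** First, we show that $s_1\le r^2$ is attainable for every $r>\kappa_1$. We use the modified Riccati iteration, as in Sinopoli et al. (2004). Put $\sigma=1/(r^2-1)$ and, for $P\ge0$, define $\Phi(P)$ by

$$x'\Phi(P)x=\min_w\{(Fx+Lw)'P(Fx+Lw)+\sigma w'L'PLw\}.$$

The map $\Phi$ is monotone and positively homogeneous, and the minimizer can be taken linear in $x$. If $P=R'R$ and $\Pi$ is the orthogonal projection on the range of $RL$, then

$$\Phi(P)=F'R'\{I-(1-r^{-2})\Pi\}RF.\tag{8}$$

The sequence $P_0=0$, $P_{j+1}=I+\Phi(P_j)$ is increasing. Suppose it is unbounded, and let $\bar P\ne0$ be a limit point of $P_j/\operatorname{tr}P_j$. Passing to the limit in $P_j\le I+\Phi(P_j)$, for each fixed $x$ and $w$, gives

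$$\bar P\le\Phi(\bar P)\le F'\bar PF.$$

The range $\mathcal V$ of $\bar P$ is thus contained in $F'\mathcal V$, and equals it by dimension. Write $\bar P=R'R$ with $R$ of full row rank, so that $RF=F_{\mathcal V}R$. By (8),

$$I\le F_{\mathcal V}'\{I-(1-r^{-2})\Pi\}F_{\mathcal V}.$$

Taking determinants gives $d(\mathcal V)\ge k(\mathcal V)\ln r$. This contradicts (2) if $k(\mathcal V)\ge1$, and stabilizability otherwise.

Hence $P_j\to P\ge I$. For each $\eta>0$ we eventually have $(1-\eta)P\le P_j\le P$, so $P=I+\Phi(P)$. Let $w=Kx$ be the associated minimizer, and put

$$\mathcal T(Z)=(F+LK)Z(F+LK)'+\sigma LKZK'L'.$$

Then $\mathcal T^*(P)=P-I$. By (P), $F+LK$ has spectral radius below one and $S=\sum_{j\ge0}\mathcal T^j(LL')$ is finite. This $S$ solves the equation in the lemma with $D=I+\sigma Q$, and $D+Q\le r^2D$. This proves the lemma when $\kappa_1=\kappa_G$, and in particular when $G=1$.

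Second, suppose that $\kappa_1>\kappa_G$, and argue by induction on $G$. Among the invariant subspaces with $d(\mathcal V)=k(\mathcal V)\ln\kappa_1$, take one of largest dimension, and put $k=k(\mathcal V)$. Then $1\le k<G$ and $d(\mathcal V)=H(k)$. In orthonormal coordinates adapted to $\mathcal V$ and $L'\mathcal V$,

$$F=\begin{pmatrix}F_1&0\\F_{21}&F_2\end{pmatrix},\qquad L=\begin{pmatrix}L_1&0\\L_{21}&L_2\end{pmatrix},$$

where $L_1$ has $k$ columns and rank $k$. Subscripts will denote the quantities belonging to $(F_i,L_i)$. If $F_2$ is empty, take $H_2=0$, $Q_2=0$ and $D_2=I$.

The pair $(F_1,L_1)$ is stabilizable, with $H_1\le H$. If $\mathcal W$ is invariant for $F_2'$, then $\mathcal V\oplus\mathcal W$ is invariant for $F'$, with

$$k(\mathcal V\oplus\mathcal W)=k+k_2(\mathcal W),\qquad d(\mathcal V\oplus\mathcal W)=H(k)+d_2(\mathcal W).$$

If $\mathcal W\ne\{0\}$ and $k_2(\mathcal W)=0$, this gives $d_2(\mathcal W)\le0$, and equality would contradict the maximality of $\mathcal V$. So $(F_2,L_2)$ is stabilizable, and the same identities give $H_2(j)\le H(k+j)-H(k)$.

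Apply the induction hypothesis to both pairs with $\epsilon/3$, and set

$$K=\operatorname{diag}(K_1,K_2),\qquad D=\operatorname{diag}(D_1,\tau^2D_2).$$

(This scaling device, like the Schur–Horn step above, is also used by Chen, Wang, and Qiu, 2014.) The matrix $F+LK$ is block triangular with spectral radius below one.

Dividing the second blocks of the state and the input by $\tau$ leaves $K$ and the $s_g$ unchanged. It replaces $D$ by $\operatorname{diag}(D_1,D_2)$, and $F_{21},L_{21}$ by $F_{21}/\tau,L_{21}/\tau$. As $\tau\to\infty$, the $s_g$ therefore converge to the combined eigenvalues of the two subsystems. For some $j_1\le k$ and $j_2\le G-k$ with $j_1+j_2=j$, the limit of $\sum_{g\le j}\ln s_g$ is at most

$$2H(j_1)+2\{H(k+j_2)-H(k)\}+2\epsilon/3\le2H(j)+2\epsilon/3,$$

by concavity of $H$. Taking $\tau$ large completes the proof. □

**Lemma 4** *Let $\Delta$ be one of $\Delta^a,\Delta^b,\Delta^c$. Let $\psi$ be continuous, positive away from zero, and positively homogeneous of degree $q>0$. Suppose that, for some $K$ and $\theta<1$,*

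$$\mathrm E\,\psi((F+L\Delta K)x)\le\theta\psi(x)\quad\text{for all }x.$$

*Then for every $c$ there is a regular solution with a finite moment of order $q$. For $\Delta^b$ and $\Delta^c$ its conditional densities are log-concave, and for $\Delta^c$ it satisfies A4.*

**Proof.** First, we define $\Sigma$. In cases $a$ and $b$, let $O(x)$ be a measurable orthogonal matrix with $\|Kx\|O(x)e_1=Kx$, where $e_1$ is the first unit vector. Put $\Sigma(x)=\max\{\|Kx\|,1\}O(x)$, and let $\xi=e_1$ in case $a$ and $\xi=Be_1$ in case $b$.

In case $c$, let $w_g$ be the $g$-th element of $\Gamma'Kx$ if its modulus is at least one, and let $w_g=1$ otherwise. Put $\Sigma(x)=\Gamma'^{-1}\operatorname{diag}(w_1,\dots,w_G)$ and $\xi=(B_1,\dots,B_G)'$.

In all cases $\Sigma(x)^{-1}$ and $\Sigma(x)\xi-\Delta Kx$ are bounded, and $\|\Sigma(x)\|\le C(1+\|x\|)$.

Second, we approximate $\xi$ by a vector $\varepsilon$ with a suitable density $h$. In case $b$, write the pyramid

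$$\{u:0\le u_1\le1,\ |u_i|\le\eta u_1\text{ for }i\ge2\}$$

as $\{u:\ell_i(u)\le0\text{ for all }i\}$, with finitely many affine $\ell_i$. Take

$$h(u)\propto\exp\Big\{-\eta\|u\|^2-j\sum_i\max\{\ell_i(u),0\}^4\Big\}.$$

This density is log-concave, has its unique maximum at zero, and meets the conditions for regularity. As $j\to\infty$ and then $\eta\to0$, its law converges, with all moments, to that of $Be_1$. In case $c$, use a product of $G$ univariate densities of this form.

In case $a$, take a smooth density supported within distance $\eta<1/2$ of $e_1$, and mix it with $N(0,I)$ and $N(0,\omega^2I)$, using weights $1-2\eta,\eta,\eta$. For small enough $\omega$, the unique global maximum is at zero and the regularity conditions hold. As $\eta\to0$, the law converges, with all moments, to that of $\xi$.

In each case, we can therefore couple $\varepsilon$ and $\xi$ so that $\mathrm E\|\varepsilon-\xi\|^q$ is arbitrarily small.

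Third, continuity and homogeneity give $\psi(y+z)\le(1+\delta)\psi(y)+C_\delta\|z\|^q$ for every $\delta>0$. Consequently,

$$\mathrm E\,\psi(Lc+Fx+L\Sigma(x)\varepsilon)\le(1+\delta)\theta\psi(x)+C_\delta'\{1+(1+\|x\|^q)\mathrm E\|\varepsilon-\xi\|^q\}.$$

Choosing $\delta$ and then $h$, we can bound this by $\theta'\psi(x)+C''$ with $\theta'<1$.

The Markov chain $X_t=Lc+FX_{t-1}+L\Sigma(X_{t-1})\varepsilon_t$ has a $p$-step transition density that is bounded away from zero on compact sets. It is thus irreducible and aperiodic, and compact sets are small. For such a chain, the drift inequality implies geometric ergodicity and a stationary law under which $\psi$ is integrable (Meyn and Tweedie, 2009, Theorems 14.3.7 and 15.0.1). The two-sided stationary chain is the required solution. □

**Lemma 5** *Let A1–A3 hold, and let $\mathcal V\ne\{0\}$ be an invariant subspace with only explosive roots. Then $d(\mathcal V)<k(\mathcal V)\ln\rho_G$. Under A4, also $d(\mathcal V)<G\ln\rho_1$.*

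**Proof.** We drive several copies of the process with the same gains and follow the volume that they span. Write $n=\dim\mathcal V$, $d=d(\mathcal V)>0$ and $k=k(\mathcal V)$. With $R$ and $F_{\mathcal V}$ as in Lemma 2, put $x_t=RX_t-(I-F_{\mathcal V})^{-1}RLc$, so that

$$x_t=F_{\mathcal V}x_{t-1}+RLU_t.$$

For the first claim use $\Delta=\Delta^b$ and $\mathbf B=B$. For the second use $\Delta=\Delta^c$ and $\mathbf B=(B_1,\dots,B_G)$. In both cases $\Delta=\Delta(\mathbf B)$ is linear in $\mathbf B$.

First, take $n$ independent copies of the past $\{Y_s\}_{s\le0}$. At each $t\ge1$, draw $W_t^{(i)}$ from the law that Lemma 1 assigns to the past of copy $i$. Then draw a single independent $\mathbf B_t$, and give copy $i$ the error $\Delta(\mathbf B_t)W_t^{(i)}$. The copies are dependent, but each has the law of the original process.

Let $\mathbf X_t$ and $\mathbf W_t$ have columns $x_t^{(i)}$ and $W_t^{(i)}$. The columns of $\mathbf X_0$ are independent and have densities, so $\mathbf X_0$ is almost surely non-singular. If $\mathbf X_{t-1}$ is non-singular, then

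$$\det\mathbf X_t=\pi_t(\mathbf B_t)\det F_{\mathcal V}\det\mathbf X_{t-1},$$

where

$$\pi_t(b)=\det\{I+RL\Delta(b)\mathbf W_t(F_{\mathcal V}\mathbf X_{t-1})^{-1}\}.$$

The polynomial $\pi_t$ is determined before $\mathbf B_t$ is drawn, and $\pi_t(0)=1$. By induction, every $\mathbf X_t$ is almost surely non-singular.

For $\Delta^b$, the rank of $RL$ gives $\pi_t(b)=\prod_{j\le k}(1-z_jb)$ with complex $z_j$. By (7), the expectation of $\ln|\pi_t(\mathbf B)|$ over $\mathbf B$ is at least $-k\ln\rho_G$.

For $\Delta^c$, each $b_g$ multiplies a matrix of rank at most one, so $\pi_t$ is affine in each $b_g$. Applying the univariate version of (7) to one coordinate at a time gives the lower bound $-G\ln\rho_1$.

Suppose now that the claim in question fails. Then the increments $d+\ln|\pi_t(\mathbf B_t)|$ of $\ln|\det\mathbf X_t|$ have conditional means $m_t\ge0$, given everything drawn before $\mathbf B_t$. Let $v_t$ denote their conditional variances.

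Second, we bound these increments uniformly. For a non-zero polynomial $\pi$ of degree at most $G$, let $\|\pi\|$ be its maximum modulus on the unit cube. The Remez inequality of Brudnyi and Ganzburg (1973) bounds the volume of $\{|\pi|\le\epsilon\|\pi\|\}$ in the cube by $C\epsilon^{1/G}$, with $C$ independent of $\pi$. As $\mathbf B$ has a bounded density, every moment of $\ln(|\pi(\mathbf B)|/\|\pi\|)$ is bounded uniformly in $\pi$.

It follows that $d+\ln|\pi(\mathbf B)|$ has a uniformly bounded fourth central moment. Its mean $m(\pi)$ and variance $v(\pi)$ are continuous in $\pi$, and $m(\pi)\to\infty$ as $\|\pi\|\to\infty$. On the closed set $\{\pi:\pi(0)=1,\ m(\pi)\ge0\}$ we have $m+v>0$, because $v(\pi)=0$ forces $\pi\equiv1$ and hence $m(\pi)=d$. By compactness, there is a constant $a>0$ such that

$$m_t+v_t\ge2a\quad\text{for all }t.$$

Third, write

$$\ln|\det\mathbf X_T|-\ln|\det\mathbf X_0|=M_T+\sum_{t=1}^Tm_t,\tag{9}$$

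where $M_T$ is a mean-zero martingale. Burkholder's inequality gives $\mathrm EM_T^4\le CT^2$. For each $T$ there are two cases.

- Suppose that $\mathrm EM_T^2\ge aT/2$. Hölder's inequality shows that $\mathrm E\max\{M_T,0\}=\frac12\mathrm E|M_T|$ is at least a positive constant times $\sqrt T$. The Paley–Zygmund inequality then gives $\Pr(M_T\ge a_1\sqrt T)\ge a_1$ for a constant $a_1>0$.
- Suppose that $\mathrm E\sum v_t=\mathrm EM_T^2<aT/2$. By Markov's inequality, $\sum v_t\le aT$, and hence $\sum m_t\ge aT$, with probability at least $1/2$. By Chebyshev's inequality, $\Pr(M_T\le-aT/2)\le2/(aT)$.

Thus, for some $a_2>0$ and all large $T$, expression (9) exceeds $a_2\sqrt T$ with probability at least $a_2$. However, Hadamard's inequality gives

$$\ln|\det\mathbf X_T|\le\sum_{i=1}^n\ln\|x_T^{(i)}\|,$$

and the law of each summand does not depend on $T$. So (9) is bounded above in probability, a contradiction. □

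### A2. The constant $\rho_G$

Let $\phi(z)=\mathrm E\ln|1-zB|$. This function is continuous, and $\phi(z)\ge\phi(1)$ for $z\le1$. For $z>1$, integration by parts gives

$$\phi(z)=\ln(z-1)-z^{-G}\chi(z),\qquad\chi(z)=\ln(z-1)+\sum_{j=1}^G\frac{z^j}{j}.$$

Differentiating, $\phi'(z)=Gz^{-G-1}\chi(z)$. As $\chi$ increases from $-\infty$ to $\infty$, its unique zero minimizes $\phi$, and there $\phi(z)=\ln(z-1)$. Hence $\rho_G=1/(z-1)$, which gives (5).

The inequality $\rho_G>G+1$ is Jensen's inequality. For the upper bound, put $\rho=3(G+1)$. By convexity, $(1+1/\rho)^j-1\le j(e^{1/3}-1)/(G+1)$ for $j\le G$. Also, $\sum_{j\le G}1/j<\ln(G+1)+0.58$. The right-hand side of (5) is therefore below $\ln(G+1)+0.98<\ln\rho$. Since that side is decreasing in $\rho$, it follows that $\rho_G<3(G+1)$.
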